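# A MAXIMUM PRINCIPLE FOR THE TAIL FUNCTION OF A COEFFICIENT INVERSE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $w(x,s)$ be the Laplace transform of the wave generated by a point source for the equation $c(x)u_{tt}=\Delta u$ in two or three dimensions. Here $c\ge1$, and $c=1$ outside of a convex bounded domain $\Omega$ lying away from the source. The globally convergent method for finding $c$ requires the unknown tail function $V=s^{-2}\ln w$ to be small in $\Omega$. For $c\in C^3$ we prove that the Hessian of $V$ obeys a maximum principle, up to a constant factor and a term $O(1/s)$, uniformly for large $s$. No condition on geodesics is imposed. This gives a two-sided a posteriori estimate of the tail through the boundary data. For such coefficients the usual hypothesis $|V|_{2+\gamma}=O(1/s)$ holds if and only if the cut locus of the source misses $\overline\Omega$. If the cut locus enters $\Omega$, then this norm grows like $s^\gamma$. The limiting distribution of $s|\Delta V|^p$, $1<p<\infty$, is also found.

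**Key words.** coefficient inverse problem, tail function, a posteriori estimate, matrix Harnack inequality, cut locus, vanishing viscosity

**AMS subject classifications.** 35R30, 35B50, 35F21, 53C22

## 1. Introduction

We show that the size of the tail function in the globally convergent method of Beilina and Klibanov [3,4] can be read off the measurements. That method addresses the Coefficient Inverse Problem (CIP) of finding $c(x)$ in the equation $cu_{tt}=\Delta u$ inside a domain $\Omega$ from the trace of one wave on $\partial\Omega$. It is the first stage of the two-stage procedure of Beilina, Klibanov and Kokurin [5]. If $w$ is the Laplace transform of $u$, then the tail is $V=s^{-2}\ln w$, taken at the largest pseudo frequency $s$ in use. The convergence analysis treats it as small on the strength of the relation

$$|V(\cdot,s)|_{2+\gamma}=O(1/s),\quad s\to\infty,\tag{1.1}$$

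which is formula (5.7) of [5]. Here $\gamma\in(0,1)$, and $|\cdot|_k$ is the norm of $C^k(\overline\Omega)$.

Relation (1.1) was derived in [3,4] from the structure of the fundamental solution, assuming that geodesic lines are regular. This assumption remains standard, see, e.g., [12], although it concerns the very coefficient which is unknown. In contrast, the second stage of [5] is controlled by a posteriori estimates. This suggests two questions. **(A)** Is there an a posteriori estimate for the tail? **(B)** For which coefficients is (1.1) true, and what happens for the others?

Under the standing conditions of subsection 2.1 we obtain the following four results.

**(1)** For $c\in C^3$ and $s\ge s_0$,

$$C^{-1}\Big(\mu(s)+\frac1s\Big)\le|V|_2\le C\Big(\mu(s)+\frac1s\Big),\qquad \mu(s)=\max_{\partial\Omega}\Big|1-\frac{|\nabla w|^2}{s^2w^2}\Big|.\tag{1.2}$$

The number $\mu(s)$ is determined by the data. The constants $C,s_0$ depend on $c$ only through a bound of its $C^3$ norm. Caustics of any type are allowed. This is our *main* result. We also estimate $|V|_3$ through the data.

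**(2)** For $c\in C^3$, relation (1.1) is equivalent to $\mu(s)=O(1/s)$, and also to the absence of cut points of the source in $\overline\Omega$.

**(3)** If $c\in C^2$ and the travel time fails to be differentiable at some point of $\Omega$, then $|V|_{2+\gamma}$ is of the exact order $s^\gamma$. This happens for sufficiently small round inclusions of a fixed positive contrast in a fixed smooth background. Thus, for targets of the kind considered in [5], increasing $s$ eventually makes this norm large.

**(4)** For every $c\in C^2$ the tail is small in integral norms, $\|V\|_{W^2_p(\Omega)}=O(s^{-1/p})$. For $1<p<\infty$ we compute the weak limit of $s|\Delta V|^p$.

The closest earlier results belong to geometry. Neel and Stroock [14] and Neel [13] characterized the cut locus of a smooth compact manifold by the blow-up of the scaled logarithmic Hessian of the heat kernel, and studied its distributional limit. Items 2–4 have counterparts in their work, but they do not compare interior and boundary values.

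Albano, Cannarsa, Nguyen and Sinestrari [1] proved that singularities of the distance function persist along its gradient flow. We borrow from them the idea of a differential inequality for the length of the gradient. Their setting corresponds to $s=\infty$. For (1.2) such an inequality is needed at finite $s$ with an error $O(1/s)$, and we obtain it by the tensor maximum principle, in the spirit of Hamilton [10]. For a plane wave, Oksanen, Rakesh and Salo [15, Proposition 2.3] proved the qualitative fact that rays which do not meet outside of the medium do not meet inside of it. We are not aware of an earlier estimate of the type (1.2).

Section 2 contains the setting and preliminary estimates. The matrix inequality is proved in section 3, and the maximum principle in section 4. Section 5 answers question (B). Integral norms are treated in section 6.

## 2. The Tail Function and the Travel Time

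**2.1. Statement of the problem.** Let $\Omega\subset\mathbb R^m$, $m=2,3$, be a convex bounded domain with a $C^3$ boundary, and let $x_0\notin\overline\Omega$. Scaling time so that the background value is one, we assume throughout that

$$c\in C^2(\mathbb R^m),\qquad c\ge1,\qquad c=1\ \text{ in }\mathbb R^m\setminus\Omega.$$

The Laplace transform of the wave with initial data $u=0$, $u_t=\delta(x-x_0)$ is the solution of

$$\Delta w-s^2cw=-\delta(x-x_0),\qquad w\to0\ \text{ as }|x|\to\infty.\tag{2.1}$$

By the maximum principle $0<w_d\le w\le w_1$, where $w_1$ and $w_d$ correspond to the constant coefficients $1$ and $d=\max c$. Put $\varepsilon=1/s$, $V=s^{-2}\ln w$ and $\varphi=-sV$. Away from $x_0$,

$$|\nabla\varphi|^2-\varepsilon\Delta\varphi=c,\qquad \Delta V=-\varepsilon\Delta\varphi=c-|\nabla\varphi|^2.\tag{2.2}$$

Let $r=|x-x_0|$, $4r_0=\operatorname{dist}(x_0,\Omega)$, $E=\{r\ge r_0\}$ and $E_R=\{r_0\le r\le R\}$. For a bounded domain $D$ meeting $E$ set

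$$\mu_D(s)=\max_{\partial D\cap E}|\Delta V(\cdot,s)|.$$

By (2.2), $\mu_\Omega$ is the number $\mu$ in (1.2). The data of the CIP give $w$ on $\partial\Omega$. The exterior Dirichlet problem for (2.1), whose coefficient is known, then gives $w$ and $\nabla w$ in $\mathbb R^m\setminus\Omega$. Hence $\mu_D(s)$ is determined by the data whenever $D\supset\Omega$.

Unless stated otherwise, $C$ and $s_0$ denote large constants depending only on $\Omega$, $x_0$ and a bound for the $C^2$ norm of $c$, or for its $C^3$ norm where $c\in C^3$ is assumed. Constants $C_R$ also depend on $R$. We always take $s\ge s_0$.

We use the operator $L=2\nabla\varphi\cdot\nabla-\varepsilon\Delta$, for which $L\varphi=c+|\nabla\varphi|^2$. If $c\in C^k$, then derivatives of $\varphi$ of order $k$ belong locally to $W^2_q$ for all finite $q$. So the weak maximum principle [9, Theorem 9.1] applies to them.

**2.2. The travel time.** Let $d_c$ be the distance of the metric $G=c\,dx^2$ and $\tau=d_c(\cdot,x_0)$. Then $r\le\tau\le r+C$ and $E=\{\tau\ge r_0\}$. We call a shortest path from $x_0$ a *minimizer*. The following facts are standard, see [6, Chapters 3–6] and [7, Chapter III].

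**(T1)** At each point $x\ne y$ of differentiability of $d_c(\cdot,y)$, its gradient has length $\sqrt c$ and points along the shortest path from $y$. For every $\rho>0$ this function is semiconcave in $\{d_c(\cdot,y)>\rho\}$, that is, $D^2d_c(\cdot,y)\le C(\rho)I$ in the sense of distributions.

**(T2)** For $x\ne x_0$ the superdifferential $\partial\tau(x)$ is a compact convex set whose extreme points have length $\sqrt{c(x)}$, and
$$\tau(x+y)=\tau(x)+\min_{\omega\in\partial\tau(x)}\omega\cdot y+o(|y|).$$
Let $\mathcal S$ be the set of points $x\neq x_0$ at which $\tau$ is not differentiable. Let $\mathcal S_2\subset\mathcal S$ be the set where $\partial\tau(x)$ is a segment, and let $J(x)$ be the length of this segment. Then $\mathcal H^{m-1}(\mathcal S\setminus\mathcal S_2)=0$.

**(T3)** Let $c\in C^3$. The *cut locus* $\mathcal C$ consists of the endpoints of minimizers which cannot be prolonged as minimizers. It is closed, and $\tau\in C^2$ outside of $\mathcal C\cup\{x_0\}$. A point of $\mathcal C$ is either reached by two minimizers or conjugate to $x_0$ along its minimizer.

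If $\mathcal S\cap\Omega=\varnothing$, then $\tau\in C^1(\Omega)$, and integral curves of $\nabla\tau/c$ prolong minimizers inside $\Omega$. Hence, for $c\in C^3$, the domain $\Omega$ meets $\mathcal C$ if and only if it meets $\mathcal S$.

**2.3. Preliminary estimates.** This subsection uses standard tools of the vanishing viscosity method, compare [8,16].

**Lemma 2.1.** *Let $\kappa_s=\frac{3-m}2\varepsilon\ln s$. Then*

$$0\le r-C\varepsilon\le\varphi\le C(1+r),\qquad |D^k\varphi|\le C\varepsilon^{1-k}\quad\text{in }E,\ k=1,2,3,\tag{2.3}$$

$$|D^k(\varphi-r-\kappa_s)|\le C\varepsilon\quad\text{in }E_{2r_0},\ k=0,\dots,3.\tag{2.4}$$

**Proof.** We have $w_1=e^{-sr}/(4\pi r)$ for $m=3$ and $w_1=K_0(sr)/(2\pi)$ for $m=2$. So the bounds for $\varphi$ follow from $w_d\le w\le w_1$. For $x\in E$ the positive function $W(y)=w(x+\varepsilon y)/w(x)$ solves $\Delta W=c(x+\varepsilon y)W$ in the unit ball. The Harnack and Schauder estimates bound three derivatives of $\ln W$ at the origin. This proves (2.3).

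The formulas for $w_1$ give (2.4) in the case $c\equiv1$. The difference $z=w_1-w$ solves $\Delta z=s^2z$ for $r<3r_0$. Hence $0\le z\le w_1|_{r=3r_0}$ there. By interior estimates, $z/w_1$ and its derivatives up to the third order are $O(s^3e^{-sr_0})$ in $E_{2r_0}$. This proves (2.4). $\square$

**Lemma 2.2.** *In $E$ we have*

$$D^2\varphi\le CI,\qquad|\nabla\varphi|^2\le c+C\varepsilon,\qquad|D^2V|\le C(|\Delta V|+\varepsilon).\tag{2.5}$$

**Proof.** For a unit vector $\xi$, (2.2) gives $L\varphi_{\xi\xi}=c_{\xi\xi}-2|\nabla\varphi_\xi|^2$. Choose $C$ such that $2C^2\ge\max|D^2c|$ and $\varphi_{\xi\xi}<C$ on $\partial E$. Let $\delta>0$. By (2.3) the set $\{\varphi_{\xi\xi}-\delta\varphi>C\}$ is bounded, and $L(\varphi_{\xi\xi}-\delta\varphi)\le0$ in it. Hence it is empty. Letting $\delta\to0$ gives the first inequality. The second follows from (2.2), and the third from $D^2V\ge-C\varepsilon I$. $\square$

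**Lemma 2.3.** *Let $\varepsilon\le\vartheta\le1$, and let $b\le\tau+\vartheta$ be continuous in $E$. Suppose that at each interior point of $E$ the function $b$ is touched from below by a $C^2$ function $\widetilde b$ with $|\nabla\widetilde b|^2-\varepsilon\Delta\widetilde b\le c+\vartheta$ at that point. Then*

$$b-C_R\vartheta\le\varphi-\kappa_s\le\tau+C_R\varepsilon\quad\text{in }E_R.\tag{2.6}$$

**Proof.** For the right inequality, integrate the gradient bound (2.5) along a minimizer and use (2.4). For the left one, put $k=1+2\vartheta$. The function $b-k\varphi$ tends to $-\infty$ at infinity. At an interior maximum we would have $k\nabla\varphi=\nabla\widetilde b$ and $k\Delta\varphi\ge\Delta\widetilde b$. Then
$$kc\le k^{-1}|\nabla\widetilde b|^2-\varepsilon\Delta\widetilde b\le c+\vartheta,$$
which contradicts $c\ge1$. So the maximum is attained on $\partial E$, and (2.3), (2.4) complete the proof. $\square$

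Let $b$ be the mollification of $\tau$ at the scale $\sqrt\varepsilon$. Then $|\nabla b|^2\le c+C\sqrt\varepsilon$ and $|D^2b|\le C/\sqrt\varepsilon$. Lemma 2.3 with $\vartheta=C\sqrt\varepsilon$ yields

$$|\varphi-\tau|\le C_R\sqrt\varepsilon\quad\text{in }E_R.\tag{2.7}$$

**Lemma 2.4.** *Let $x$ be an interior point of $E$. If $x_k\to x$ and $s_k\to\infty$, then all limit points of $\nabla\varphi(x_k,s_k)$ belong to $\partial\tau(x)$. Conversely, for each $\omega\in\partial\tau(x)$ there are points $x_s\to x$ with $\nabla\varphi(x_s,s)\to\omega$ as $s\to\infty$.*

**Proof.** For the first assertion, pass to the limit in $\varphi(x_k+y)\le\varphi(x_k)+\nabla\varphi(x_k)\cdot y+C|y|^2$. For the second, note that $\tau(z)-\omega\cdot z-C|z-x|^2$ has a strict local maximum at $x$ if $C$ is large. Let $x_s$ maximize the same expression, with $\varphi$ in place of $\tau$, over a small closed ball about $x$, and use (2.7). $\square$

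## 3. A Matrix Inequality

The bound $D^2\varphi\le CI$ is too crude in the direction of $\nabla\varphi$. We need a bound which degenerates in that direction when $\Delta V$ is small.

In this section $\langle\,,\rangle$, $\|\cdot\|$, traces and the connection $\nabla^G$ refer to the metric $G$. Let $Y=\nabla\varphi/c$ and $H$ be the gradient and the Hessian of $\varphi$ in this metric.

**Theorem 3.1.** *Let $c\in C^3$. There are constants $a,\lambda\ge1$, with the same dependence as $C$, such that for $s\ge s_0$ we have in $E$*

$$Q:=1+a\varepsilon-\|Y\|^2\in[a\varepsilon/2,\,2],\qquad H\le\lambda e^{\varphi}\big[(1+a\varepsilon)G-d\varphi\otimes d\varphi\big].\tag{3.1}$$

**Proof.** Constants $C$ in this proof do not depend on $a$, and we take $s_0\ge a$. By (2.5), $\|Y\|^2\le1+C\varepsilon$. For large $a$ this gives the bounds for $Q$, and $\|Y\|^2\le2$. Let $S$ be the tensor in square brackets in (3.1). For $\|\xi\|=1$,

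$$\sigma:=S(\xi,\xi)=Q+\big(\|Y\|^2-\langle Y,\xi\rangle^2\big),\qquad a\varepsilon/2\le\sigma\le2.\tag{3.2}$$

*Step 1. Differentiation of the equation.* Let $X$ be the $G$-gradient of $\frac{2-m}2\ln c$. Equation (2.2) becomes

$$\|Y\|^2-\varepsilon\big(\operatorname{tr}H+\langle X,Y\rangle\big)=1.\tag{3.3}$$

Define an operator on tensor fields by $\mathcal D=\nabla^G_{2Y-\varepsilon X}-\varepsilon\operatorname{tr}(\nabla^G)^2$. Then $\mathcal D\varphi=1+\|Y\|^2$, and so
$$\mathcal De^\varphi=e^\varphi\big(1+(1-\varepsilon)\|Y\|^2\big)\ge e^\varphi .$$

By the Schauder theory $\varphi\in C^4$. We differentiate (3.3) once and twice, and use the commutation formulas

$$\varphi_{kki}=\varphi_{ikk}+\mathrm{Rm}*Y,\qquad \varphi_{kkij}=\varphi_{ijkk}+\mathrm{Rm}*H+\nabla^G\mathrm{Rm}*Y,$$

$$\varphi_k\varphi_{kij}\xi_i\xi_j=\varphi_k\varphi_{ijk}\xi_i\xi_j+\langle\mathrm{Rm}(\xi,Y)Y,\xi\rangle.$$

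Here indices of $\varphi$ denote covariant derivatives in an orthonormal frame, $\mathrm{Rm}$ is the curvature tensor, and $*$ denotes sums of contractions. The $C^3$ norm of $c$ bounds $\mathrm{Rm}$, $\nabla^G\mathrm{Rm}$, and $X$ with two derivatives. We obtain $\|\mathcal DY\|\le C\varepsilon$ and

$$(\mathcal DH)(\xi,\xi)\le-2\|H\xi\|^2-2\langle\mathrm{Rm}(\xi,Y)Y,\xi\rangle+C\varepsilon(1+\|H\|).$$

The curvature term is at most $C(\|Y\|^2-\langle Y,\xi\rangle^2)$ in modulus. Hence, by (3.2),

$$(\mathcal DH)(\xi,\xi)\le C(\sigma+\varepsilon+\varepsilon\|H\|).\tag{3.4}$$

The product rule also gives

$$(\mathcal DS)(\xi,\xi)\ge2\varepsilon\|H\xi\|^2-C\varepsilon,\qquad(\nabla^G_YS)(\xi,\xi)=-2H(Y,\xi)\langle Y,\xi\rangle.\tag{3.5}$$

*Step 2. The extremal point.* Let $\lambda_*$ be the supremum of $e^{-\varphi}H(\xi,\xi)/S(\xi,\xi)$ over points of $E$ and unit vectors $\xi$. We must prove that $\lambda_*\le C$, and may assume $\lambda_*>0$. By (2.3) and (3.2) the ratio tends to zero at infinity. So the supremum is attained at some pair $(x,\xi)$.

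Suppose that $x\in\partial E$. The metric is Euclidean near $x$. With $n=\nabla r$, (2.4) gives
$$H=r_0^{-1}(I-n\otimes n)+O(\varepsilon),\qquad S=I-n\otimes n+a\varepsilon I+O(\varepsilon).$$
For large $a$ it follows that $H\le CS$, and thus $\lambda_*\le C$.

Suppose now that $x$ is an interior point. Put $\Lambda=\lambda_*e^\varphi$ and $Z=H-\Lambda S$. Then $Z\le0$ everywhere, and $Z(\xi,\cdot)=0$ at $x$. Extend $\xi$ to a vector field with $\nabla^G\xi=0$ at $x$. The function $Z(\xi,\xi)$ has a maximum at $x$. Second derivatives of $\xi$ do not contribute to its Laplacian there, because $Z(\xi,\cdot)=0$. Hence

$$(\mathcal DH)(\xi,\xi)\ge\big(\mathcal D(\Lambda S)\big)(\xi,\xi)\quad\text{at }x.\tag{3.6}$$

By (3.5) the right hand side equals

$$\begin{aligned}
&\sigma\mathcal D\Lambda+\Lambda(\mathcal DS)(\xi,\xi)-2\varepsilon\Lambda(\nabla^G_YS)(\xi,\xi)\\
&\qquad\ge\Lambda\sigma+\varepsilon\Lambda\big(2\|H\xi\|^2-8\|H\xi\|-C\big)\ge\Lambda\sigma-C\varepsilon\Lambda.
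\end{aligned}$$

It remains to control the term $\varepsilon\|H\|$ in (3.4), which need not be small. Since $H\le2\Lambda G$, we have $\|H\|\le|\operatorname{tr}H|+C\Lambda$. Since $-C\varepsilon\le1-\|Y\|^2\le Q$, equation (3.3) gives $\varepsilon|\operatorname{tr}H|\le Q+C\varepsilon\le\sigma+C\varepsilon$. Thus (3.4) and (3.6) imply

$$\Lambda\sigma\le C_1(\sigma+\varepsilon+\varepsilon\Lambda),$$

where $C_1$ does not depend on $a$. Fix $a\ge\max(2,4C_1)$, large enough also for the two earlier requirements. Since $\varepsilon\le2\sigma/a$, we obtain $\Lambda\le2C_1+\Lambda/2$. Hence $\lambda_*\le\Lambda(x)\le4C_1$. $\square$

## 4. The Maximum Principle and A Posteriori Estimates

In this section $c\in C^3$. Introduce the function $\Psi=Q\exp(3\lambda e^\varphi)$. By (2.2) and (2.3),

$$Q=\frac{\Delta V}c+a\varepsilon,\qquad Q\le\Psi\ \text{ in }E,\qquad\Psi\le C_RQ\ \text{ in }E_R.\tag{4.1}$$

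Also, $\Psi\to\infty$ at infinity, and by (2.4) $\Psi\le C_2\varepsilon$ on $\partial E$ for some constant $C_2$. Along a trajectory of $\dot x=Y(x)$, Theorem 3.1 gives $\dot Q=-2H(Y,Y)\ge-2\lambda e^\varphi\|Y\|^2Q$. Since $\dot\varphi=\|Y\|^2$, we obtain

$$\frac d{dt}\ln\Psi\ge\lambda e^\varphi\|Y\|^2\ge\|Y\|^2.\tag{4.2}$$

This monotonicity alone does not carry information to the boundary, because trajectories may be trapped at critical points of $w$. The following lemma overcomes this difficulty.

**Lemma 4.1.** *If $C_2\varepsilon<\ell\le1/3$, then the set $\{x\in E:\Psi\ge\ell\}$ is connected and unbounded.*

**Proof.** Let $\Sigma=\{\Psi=\ell\}$. Where $\Psi\le\ell$ we have $Q\le1/3$, and hence $\|Y\|^2\ge2/3$. The field $Y$ is bounded, and on $\partial E$ it points into $E$. By (4.2), each trajectory starting on $\partial E$ crosses $\Sigma$ exactly once, and transversally. So the crossing point depends continuously on the starting point.

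Conversely, along the backward trajectory from a point of $\Sigma$ the function $\ln\Psi$ decreases at a rate of at least $2/3$. As $\Psi\ge a\varepsilon/2$, this trajectory reaches $\partial E$. Thus $\Sigma$ is a continuous image of the sphere $\partial E$, and it is connected.

Join any point of $\{\Psi\ge\ell\}$ to $\partial E$ by a path in $E$. This path meets $\Sigma$, and it stays in $\{\Psi\ge\ell\}$ until it first does so. Hence this set is connected. It is unbounded because $\Psi\to\infty$. $\square$

**Theorem 4.1 (maximum principle).** *Let $c\in C^3$ and $s\ge s_0$. For every domain $D\subset\{r<R\}$ meeting $E$,*

$$\max_{\overline D\cap E}|D^2V|\le C_R\Big(\mu_D(s)+\frac1s\Big).\tag{4.3}$$

*In particular, (1.2) holds.*

**Proof.** Let $x\in\overline D\cap E$ and $\ell=\min(\Psi(x),1/3)$. Since $Q\le\min(\Psi,2)$, we have $Q(x)\le6\ell$. If $\ell\le C_2\varepsilon$, then $Q(x)\le C\varepsilon$. Otherwise the connected unbounded set of Lemma 4.1 contains $x$, and therefore contains a point $y\in\partial D$. By (4.1),
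$$Q(x)\le6\Psi(y)\le C_R(\mu_D(s)+\varepsilon).$$
In both cases (4.3) follows from (4.1) and (2.5).

By (2.3), $C^{-1}\varepsilon\le|V|_1\le C\varepsilon$. Since also $\mu\le C|V|_2$, we obtain (1.2). $\square$

We now estimate a norm stronger than the one in (1.1), again at a single pseudo frequency.

**Theorem 4.2.** *Let $c\in C^3$, and let $\Omega_1$ be a convex bounded domain containing $\overline\Omega\cup\{x_0\}$. With $C$ and $s_0$ depending also on $\Omega_1$,*

$$|V|_3\le\frac Cs\exp\big(Cs\,\mu_{\Omega_1}(s)\big),\qquad s\ge s_0.\tag{4.4}$$

**Proof.** Let $\widehat\Omega$ be the convex hull of $\overline\Omega\cup\{x_0\}$. Choose a smooth convex function $\eta$ such that $\eta\le0$ on $\widehat\Omega$ and $\{\eta\le3\}\subset\Omega_1$. We first show that

$$\nabla\varphi\cdot\nabla\eta\ge0\quad\text{in }E\cap\{1\le\eta\le2\}.\tag{4.5}$$

A minimizer ending at $x\notin\widehat\Omega$ is straight after its last point $y\in\widehat\Omega$. By (T1) and convexity, $\nabla\tau(x)\cdot\nabla\eta(x)\ge\eta(x)/|x-y|$ for almost every such $x$. Hence
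$$\tau(x+t\nabla\eta(x))-\tau(x)\ge t/C\quad\text{for }1\le\eta(x)\le2,\ 0\le t\le1/C.$$
In particular, this segment stays in $E$ if $x\in E$. Taking $t=\varepsilon^{1/4}$ and using (2.5) and (2.7), we get $\nabla\varphi\cdot\nabla\eta\ge C^{-1}-C\varepsilon^{1/4}$. This proves (4.5).

Put $A=1+s\mu_{\Omega_1}(s)$ and $O=\{\eta<2,\ r>r_0\}$. By Theorem 4.1, $|D^2\varphi|\le CA$ in $O$. Three Euclidean differentiations of (2.2) give
$$L\varphi_{ijk}=c_{ijk}-2\sum_l(\varphi_{li}\varphi_{ljk}+\varphi_{lj}\varphi_{lik}+\varphi_{lk}\varphi_{lij}).$$
The function $N=(1+\sum\varphi_{ijk}^2)^{1/2}$ is a convex function of the third derivatives. Hence $LN\le C_3AN$ in $O$.

Let $j=1+\varepsilon^{-2}(\eta-1)_+^4$ and $\Theta=je^{\beta\varphi}$, where $0<\beta\le s$. By (4.5), $\nabla\varphi\cdot\nabla j\ge0$ in $O$. Also, $\varepsilon|\Delta j|\le C\varepsilon^{-1}(\eta-1)_+^2\le C_4j$ there. Therefore

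$$e^{-\beta\varphi}L\Theta=\beta j\big(c+(1-\varepsilon\beta)|\nabla\varphi|^2\big)+2(1-\varepsilon\beta)\nabla\varphi\cdot\nabla j-\varepsilon\Delta j\ge(\beta-C_4)j.$$

Take $\beta=C_3A+C_4$. If $\beta\le s$, then $U=N/\Theta$ satisfies $LU-2\varepsilon\nabla\ln\Theta\cdot\nabla U\le0$ in $O$. On $\partial O$ we have $U\le C$, by (2.3) where $\eta=2$ and by (2.4) on $\partial E$. Hence $N\le Ce^{C\beta}$ in $\Omega$, where $j=1$. If $\beta>s$, then (2.3) gives $N\le Cs^2\le C\beta^2$. Since $V=-\varepsilon\varphi$, (4.4) follows in both cases. $\square$

**Remark 4.1.** The number $\mu_{\Omega_1}$ is stable under multiplicative noise in $w|_{\partial\Omega}$. Let $\widetilde w$ solve the exterior problem with perturbed data, $|\widetilde w-w|\le\delta w$ on $\partial\Omega$, where $\delta\le1/2$. By the maximum principle the same inequality holds outside of $\Omega$. Interior estimates in balls of radius $\varepsilon$ give $|\nabla(\widetilde w-w)|\le Cs\delta w$ on $\partial\Omega_1\cap E$. So the computed value of $\mu_{\Omega_1}(s)$ is in error by at most $C\delta$.

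## 5. When the Tail Is Small

**5.1. The criterion.** We start with the behavior of $\Delta V$ away from the cut locus.

**Lemma 5.1.** *Let $c\in C^3$, and let $K\subset E\setminus\mathcal C$ be compact. Then $\max_K|\Delta V|=O(1/s)$.*

**Proof.** Here the constants may depend on $c$ and $K$. By (2.4) we may assume that $r\ge2r_0$ on $K$. Choose $\rho>0$ such that the closed $3\rho$-neighborhood of $K$ lies in $E\setminus\mathcal C$.

Let $\operatorname{dist}(x,K)\le2\rho$. Since $c\ge1$, the minimizer ending at $x$ can be prolonged as a minimizer by the length $\rho$, to a point $y$. The function $\psi=\tau(y)-d_c(\cdot,y)$ satisfies $\psi\le\tau$ and $\psi(x)=\tau(x)$. Take a smooth function $F$ with $0\le F'\le1$ and $|F''|\le C$, such that $F(t)=t$ for $t\le\tau(x)$ and $F$ is constant for $t\ge\tau(x)+\rho/2$. Then $b=F(\psi)\le\tau$, $b(x)=\tau(x)$, and $b$ is constant where $d_c(\cdot,y)\le\rho/2$.

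By (T1), $b$ is touched from below at each point by a function with $|\nabla\widetilde b|^2\le c$ and $D^2\widetilde b\ge-CI$ at that point. Lemma 2.3 with $\vartheta=C\varepsilon$ shows that $h=\varphi-\kappa_s-\tau$ satisfies $|h(x)|\le C\varepsilon$.

Thus $|h|\le C\varepsilon$ in the $2\rho$-neighborhood of $K$. There also $D^2h\le CI$, by (2.5) and (T3). Taylor's formula with a step $\sqrt\varepsilon$ in the direction $-\nabla h$ gives $|\nabla h|^2\le C\varepsilon$ in the $\rho$-neighborhood. Next,
$$\Delta V=|\nabla\tau|^2-|\nabla\varphi|^2=|\nabla h|^2-2\nabla\varphi\cdot\nabla h.$$
A trajectory $x(t)$ of $Y$ starting in $K$ stays in the $\rho$-neighborhood for $0\le t\le\rho/2$. Along it $Q\le C\varepsilon-2\dot h$, and so $\int_0^{\rho/2}Q\,dt\le C\varepsilon$. By (4.1) and (4.2), $Q(x(0))\le CQ(x(t))$. Hence $Q(x(0))\le C\varepsilon$, and (4.1) completes the proof. $\square$

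**Theorem 5.1.** *Let $c\in C^3$ and $\gamma\in(0,1)$. The following conditions are equivalent:*

*(i) relation (1.1) holds;*

*(ii) $\liminf_{s\to\infty}s\mu(s)<\infty$;*

*(iii) $\mathcal C\cap\overline\Omega=\varnothing$;*

*(iv) $\mathcal C\cap\partial\Omega=\varnothing$.*

*If they hold, then $|V|_3=O(1/s)$ and $\mu(s)=O(1/s)$.*

**Proof.** Clearly (i) implies (ii), and (iii) implies (iv). By Lemma 5.1, (iv) implies (ii).

Assume (iii). If $x\in\widehat\Omega\setminus\overline\Omega$, then by convexity the segment $[x_0,x]$ misses $\overline\Omega$. A slightly longer segment is still a minimizer, so $x\notin\mathcal C$. Hence $\widehat\Omega$ has a convex bounded neighborhood $\Omega_1$ whose closure misses $\mathcal C$. Lemma 5.1 gives $\mu_{\Omega_1}(s)=O(1/s)$. Theorem 4.2 then gives $|V|_3=O(1/s)$, which implies (i) and the last assertion.

Assume (ii). By (1.2), $|\varphi|_2$ is bounded along a sequence $s\to\infty$. By (2.7), $\tau|_{\overline\Omega}$ has a Lipschitz continuous gradient, of length $\sqrt c$. Let $x\in\overline\Omega$. A minimizer ending at $x$ is straight until it first meets $\overline\Omega$, and by convexity it stays in $\overline\Omega$ afterwards.

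If some minimizer first meets $\overline\Omega$ at $x$, then $\tau(x)=|x-x_0|$. This minimizer is unique since $c\ge1$, and it has no conjugate points since the curvature vanishes along it.

Otherwise every minimizer ends with an arc in $\overline\Omega$. On this arc its velocity is $\nabla(\tau|_{\overline\Omega})/c$. So the minimizer is again unique, by uniqueness for the geodesic equation. By (T3), $\tau$ is of class $C^2$ near the points of the arc before $x$. Its Hessian is bounded on the arc, since it is bounded in $\Omega$. A nonzero normal Jacobi field $\mathcal J$ vanishing at $x_0$ satisfies $\mathcal J'=(\operatorname{Hess}_G\tau)\mathcal J$ there. By Gronwall's inequality it does not vanish at $x$.

In both cases (T3) gives $x\notin\mathcal C$. This proves (iii). $\square$

**5.2. Growth of the tail.** The two results of this subsection require only $c\in C^2$.

**Theorem 5.2.** *Let $\mathcal S\cap\Omega\ne\varnothing$ and $\gamma\in(0,1)$. There is a constant $B>0$, depending on $c$, such that for all sufficiently large $s$*

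$$\max_{\overline\Omega}\Delta V\ge B^{-1},\qquad B^{-1}s^\gamma\le|V|_{2+\gamma}\le Bs^\gamma.$$

**Proof.** By (2.3), $|V|_2\le C$ and $|V|_3\le Cs$. Interpolation gives the upper bound.

Let $x\in\mathcal S\cap\Omega$. By (T2) there is $\omega\in\partial\tau(x)$ with $3\delta:=c(x)-|\omega|^2>0$. Lemma 2.4 and (2.2) provide points $x_s\to x$ with $\Delta V(x_s,s)\ge2\delta$ for large $s$.

Since $|\nabla V|\le C\varepsilon$, the divergence theorem shows that the mean of $\Delta V$ over the ball of radius $k\varepsilon$ about $x_s$ is at most $C/k$. Take $k=C/\delta$. For large $s$ this ball lies in $\Omega$, and it contains a point where $\Delta V\le\delta$. Hence the Hölder seminorm of $\Delta V$ is at least $\delta(k\varepsilon)^{-\gamma}$. $\square$

**Proposition 5.1 (small inclusions).** *Let $\{|x-x_1|\le l\}\subset\Omega$ and $0<2\rho\le l$. Suppose that, for some positive numbers $n_0,n_1,\theta$,*

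- *$\sqrt c\ge n_0$ for $|x-x_1|\le l$;*
- *$\sqrt c\le n_1$ for $\rho\le|x-x_1|\le l$;*
- *$\sqrt c\ge n_0+\theta$ for $|x-x_1|\le\rho/2$.*

*Then $\mathcal S\cap\Omega\ne\varnothing$, provided that*

$$\theta>2(n_1-n_0)\frac l\rho+4n_1\frac\rho l.\tag{5.1}$$

**Proof.** Put the origin at $x_1$ and suppose that $\mathcal S\cap\Omega=\varnothing$. Then the minimizer ending at $0$ can be prolonged until it reaches the sphere $|x|=l$. So there is a shortest path through $0$ joining two points $y_1,y_2$ of this sphere. Its length is at least $2n_0l+\theta\rho$.

Choose a unit vector $e$ with $e\cdot y_1\ge0$ and $e\cdot y_2\ge0$. The broken line through $y_1$, $2\rho e$, $y_2$ lies in the shell $\rho\le|x|\le l$. Its length is at most $2n_1\sqrt{l^2+4\rho^2}\le n_1(2l+4\rho^2/l)$. By (5.1) it is shorter, which is a contradiction. $\square$

In the unit background, (5.1) reads $\theta>4\rho/l$. In a fixed smooth background one has $n_1-n_0=O(l)$, and the choice $l=\rho^{2/3}$ makes the right hand side $O(\rho^{1/3})$. Thus an inclusion of this form, with any fixed contrast $\theta>0$, violates (1.1) once it is small enough.

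## 6. The Tail in Integral Norms

The growth in Theorem 5.2 takes place in a thin layer. We describe it for every $c\in C^2$, with no genericity assumption.

**Theorem 6.1.** *For $1\le p<\infty$ and $s\ge s_0$ we have $\|V\|_{W^2_p(\Omega)}\le Cs^{-1/p}$. If $p>1$, then for every continuous function $f$ compactly supported in the interior of $E$,*

$$\lim_{s\to\infty}s\int f\,|\Delta V|^p\,dx=\frac{\Gamma(p)^2}{\Gamma(2p)}\int_{\mathcal S_2}f\,J^{2p-1}\,d\mathcal H^{m-1}.\tag{6.1}$$

**Proof.** By (2.5) there is $C_*>0$ such that $\nu_s=(C_*-\Delta\varphi)\,dx$ is a nonnegative measure. Since $\nabla\varphi$ is bounded, the divergence theorem bounds its mass on $E_R$. Hence $\int_{E_R}|\Delta V|\,dx\le C_R\varepsilon$. Together with $|\Delta V|\le C$ and (2.5), this gives the first assertion.

Let $p>1$. By (2.7), $\nu_s$ converges weakly to $\nu=C_*dx-\Delta\tau$. Put $\pi_s=|\Delta V|^{p-1}\nu_s$. The density of $\pi_s$ differs from $s|\Delta V|^p$ by at most $C_*|\Delta V|^{p-1}$, which tends to zero locally in $L_1$. So it suffices to identify the weak limit $\pi$ of an arbitrary convergent sequence of the measures $\pi_s$, $s\to\infty$.

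We have $\pi=\zeta\nu$ with a bounded function $\zeta$. By the Besicovitch theorem,
$$\zeta(x)=\lim_{\rho\to0}\pi(B_\rho(x))/\nu(B_\rho(x))\quad\text{for }\nu\text{-almost every }x.$$

Let $x\notin\mathcal S$. By Lemma 2.4 and (2.2), $\Delta V(z,s)\to0$ as $(z,s)\to(x,\infty)$. Hence $\zeta(x)=0$.

Let $x\in\mathcal S_2$. The endpoints of $\partial\tau(x)$ have equal lengths, so after a rotation they are $(\omega',\pm J/2)$. Choose balls $B_k=B_{\rho_k}(x)$ with $\rho_k\to0$ and $\nu(\partial B_k)=0$. Then choose $s_k$ in our sequence so large that $s_k^{-1/2}=o(\rho_k)$, and that $\pi_{s_k}(B_k)-\pi(B_k)$ and $\nu_{s_k}(B_k)-\nu(B_k)$ are $o(\rho_k^{m-1})$. By (2.7) and (T2),

$$f_k(y):=\frac{\varphi(x+\rho_ky,s_k)-\tau(x)}{\rho_k}\to\omega'\cdot y'-\frac J2|y_m|$$

locally uniformly, and $D^2f_k\le C\rho_kI$. Hence $\partial_mf_k\to-\frac J2\operatorname{sign}y_m$ for $y_m\ne0$. By Lemma 2.4, $\nabla_{y'}f_k\to\omega'$ uniformly for $|y|\le1$. Therefore
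$$\Delta V=J^2/4-(\partial_mf_k)^2+o(1)$$
uniformly in this ball.

Integrate the inequality $|\partial_i^2f_k|\le2C\rho_k-\partial_i^2f_k$ along lines parallel to the $i$th axis. We see that $\partial_i^2f_k$ is bounded in $L_1$ of the unit ball, and tends to zero there if $i<m$. Put $h(t)=|J^2/4-t^2|^{p-1}$, and let $v$ be the volume of the unit ball of $\mathbb R^{m-1}$. Integrating first in $y_m$, we obtain

$$\rho_k^{1-m}\pi_{s_k}(B_k)=-\int_{|y|<1}h(\partial_mf_k)\,\partial_m^2f_k\,dy+o(1)\to v\int_{-J/2}^{J/2}h\,dt=v\,\frac{\Gamma(p)^2}{\Gamma(2p)}J^{2p-1}.$$

The same computation with $h=1$ gives $\rho_k^{1-m}\nu_{s_k}(B_k)\to vJ$. Thus $\zeta(x)=J^{2p-2}\,\Gamma(p)^2/\Gamma(2p)$.

Finally, $\nabla\tau$ has locally bounded variation. Points of $\mathcal S_2$ are its jump points, with a jump of size $J$ in the normal direction. By [2, Lemma 3.76 and Theorem 3.77], $\nu$ vanishes on the $\mathcal H^{m-1}$-null set $\mathcal S\setminus\mathcal S_2$ and equals $J\mathcal H^{m-1}$ on $\mathcal S_2$. This proves (6.1). $\square$

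For $p=2$ the density in (6.1) is $J^3/6$. The same cubic law is familiar from the energy of folds [11].

**Corollary 6.1.** *Let $m=2$, $c\in C^3$ and $\mathcal C\cap\Omega\ne\varnothing$. Then $\|V\|_{W^2_p(\Omega)}$ is of the exact order $s^{-1/p}$ for $1<p<\infty$.*

**Proof.** Take $x\in\mathcal S\cap\Omega$. If a small circle about $x$ missed $\mathcal S$, then $\Delta V\to0$ uniformly on it, by Lemma 2.4. By Theorem 4.1 the same would hold in the disc, contrary to the proof of Theorem 5.2. So every small circle about $x$ meets $\mathcal S$. Hence $\mathcal H^1(\mathcal S_2\cap\Omega)>0$, and Theorem 6.1 applies. $\square$

**Remark 6.1.** We do not know whether Theorem 4.1 remains true for $c\in C^2$. Our results concern a point source and large $s$, and the constants are not computed explicitly. They therefore do not assess the reconstructions of [5], which were obtained with a plane wave at a moderate pseudo frequency.
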